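# Load Balancing with General TCAM Rules is $\mathrm{NP}^{\mathrm{PP}}$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switch can divide traffic among servers in prescribed proportions by matching addresses against rules in its ternary content addressable memory (TCAM). Entries in this memory are scarce, so one wants an accurate split from few rules. For prefix rules, polynomial-time algorithms find the smallest exact table and, under several error measures, the most accurate table of a given size. For general rules, with wildcards in arbitrary positions, neither an efficient algorithm nor a hardness result was known. We prove that deciding whether $n$ general rules can realize a given partition of the $2^W$ addresses into $k$ parts is complete for $\mathrm{NP}^{\mathrm{PP}}$, a class that contains the polynomial hierarchy. Here the width $W$ is part of the input and the parts are written in binary. Hardness holds already for $n=k$. For this budget and every fixed $0<\varepsilon<1$, it is equally hard to distinguish zero error from $L_\infty$ error above $2^{W-W^\varepsilon}$. Finding a table within this error is #P-hard even when an exact table is promised to exist. Analogous bounds hold for one-sided and relative errors.

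## I. Introduction

Load balancers and multipath routers must send a prescribed fraction of their traffic to each of several targets. A switch can do this with a table of TCAM rules [1], [2], [3]. A rule consists of a target and a pattern over $\{0,1,*\}$, and a $W$-bit address goes to the target of the first rule that it matches. The designer prescribes only how many addresses each target receives, and is free to choose which ones.

The *prefix* model, in which the wildcards of a pattern form a suffix, is well understood. The Niagara [2] and Bit Matcher [4] algorithms both compute a smallest table for a given partition, as proved in [4]. Sadeh, Rottenstreich and Kaplan [5] treat a fixed budget of $n$ rules. In polynomial time they find a table that minimizes the maximum deviation, the maximum overload, or the maximum relative overload. The total deviation is handled in [6].

TCAM hardware also supports wildcards in other positions, and these can save entries. For example, $[4,3,3,3,3]$ requires seven prefix rules but only five general rules [7]. It is noted in [5] that the methods used there, which rely on the binary trie, do not extend to general rules. The general problem is stated as open in [7, Remark 1], which records that no nontrivial algorithm and no hardness proof were known. In this paper we determine its complexity.

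Computing the loads of a *given* general table is #P-hard, but this does not show that *designing* a table is hard. The input is just a list of numbers, and a designer may realize it with any patterns, in any order. A reduction has to force the structure of the table through these numbers alone. It also has to compute the numbers in polynomial time, although the forced table encodes a hard counting problem.

**Our Contributions.** (1) We prove that realizing a partition with $n$ general rules is $\mathrm{NP}^{\mathrm{PP}}$-complete, even when $n$ equals the number $k$ of targets. Thus, unless the polynomial hierarchy collapses, the problem cannot even be reduced in polynomial time to SAT or to integer programming.

(2) We show that the guarantees of [5] and [6] cannot be extended to general rules, even approximately, unless $\mathrm P=\mathrm P^{\#\mathrm P}$. Suppose that $k$ rules achieve zero error. It is still #P-hard to find $k$ rules with absolute error at most $2^{W-W^\varepsilon}$, or with relative error at most $2^{-W^\varepsilon}$.

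(3) Both results rest on an embedding theorem. From the first moments of a table that satisfies mild nondegeneracy conditions, we compute a partition such that every realization with one rule per target simulates that table.

These results are asymptotic. The width in our instances is polynomial in $k$, and we do not address algorithms that may exceed the rule budget.

Section II defines the problems and states the main theorems. Sections III and IV prove the embedding theorem. Section V derives completeness, and Section VI treats approximation. Sections VII and VIII discuss related work and open questions.

## II. Traffic Splitting with General Rules

Let $\mu$ be the uniform probability measure on the addresses $\{0,1\}^W$. A *literal* is the set of addresses in which a given bit has a given value. We identify a pattern $R$ with the *subcube* of addresses that it matches. Its *length* $\mathrm{len}(R)$ is the number of bits that it specifies, so $\mu(R)=2^{-\mathrm{len}(R)}$.

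A *table* is an ordered list of rules that matches every address. The last pattern can always be widened to match all addresses without changing the mapping.

**Definition 1 (Cells and Shares).** The *cell* of a target is the set of addresses mapped to it, and its *share* is the measure of its cell. A table *realizes* the partition $P=[p_1,\dots,p_k]$ of $2^W$ if its shares are $p_i/2^W$. A table is *tight* if it has exactly one rule per target.

Input partitions have positive integer parts, written in binary. Hence a realization with at most $k$ rules is tight. Shares are unchanged if we add bits that no rule specifies, or if we *rename* the bits, that is, permute and complement them. We often use two facts.

- **(F1)** In a tight table, the rule of a target with share $q>0$ has length at most $\lg(1/q)$, since the cell lies inside the pattern.
- **(F2)** If a set depends on at most $N$ bits, then its measure is an integer multiple of $2^{-N}$. So is its conditional measure on any subcube.

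**Example 1.** Consider a tight table for $P=[8,3,21]$, with $W=5$. By (F1) its rules have lengths at most $2$, $3$ and $0$. By (F2) they specify five different bits. Thus the first two patterns specify disjoint sets of bits, as in $(11{*}{*}{*}\to1,\ {*}{*}111\to2,\ {*}{*}{*}{*}{*}\to3)$. Section III applies this argument to many rules at once.

**Problem 1 (Exact Realization).** Given a partition $P$ of $2^W$ and an integer $n$, decide whether a table of width $W$ with at most $n$ rules realizes $P$.

The class $\mathrm{NP}^{\mathrm{PP}}$ consists of the problems decidable in nondeterministic polynomial time with a #P oracle. It contains the polynomial hierarchy by Toda's theorem [8].

**Theorem 1.** *Problem 1 is $\mathrm{NP}^{\mathrm{PP}}$-complete under polynomial-time many-one reductions, even when restricted to $n=k$.*

For approximation we use the distances of [5]. Let $P'$ be the partition that a table realizes, where zero parts are allowed. The *absolute* distances are
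$$L_\infty=\max_i|p'_i-p_i|,\qquad L_\infty^+=\max_i(p'_i-p_i),\qquad L_1=\sum_i|p'_i-p_i|.$$
The *relative* distances are
$$L_{\infty,r}=\max_i\frac{|p'_i-p_i|}{p_i},\qquad L^+_{\infty,r}=\max_i\frac{p'_i-p_i}{p_i}.$$

**Definition 2 (Accuracy).** For a fixed distance, a table is *$\varepsilon$-accurate* for $P$ if its error is at most $2^{W-W^\varepsilon}$ in the absolute case, or at most $2^{-W^\varepsilon}$ in the relative case.

**Theorem 2.** *Fix $0<\varepsilon<1$ and any of the five distances.*

1. *It is $\mathrm{NP}^{\mathrm{PP}}$-hard to distinguish partitions into $k$ parts that are realizable with $k$ rules from those that have no $\varepsilon$-accurate table with at most $k$ rules.*
2. *Suppose that a polynomial-time algorithm outputs an $\varepsilon$-accurate table with at most $k$ rules whenever its input partition has $k$ parts and is realizable with $k$ rules. Then $\mathrm P=\mathrm P^{\#\mathrm P}$.*

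The tables in our reduction have three kinds of rules. The *body* encodes a formula. The *probes* measure how each cell of the body is split by each of its bits, and these measurements determine the cells. Each probe is active only for one value of a separate block of *control bits*. The *markers* are very long rules that force the control bits to exist. We begin with the markers.

## III. Forcing Control Bits

In this section we encode conditional shares in the low-order digits of ordinary shares.

**Definition 3 (Profile).** A *profile* $F$ assigns a probability vector $(F_1(\sigma),\dots,F_m(\sigma))$ to each $\sigma\in\{0,1\}^s$. A table *has profile $F$* if it has $s$ designated bits such that, conditioned on these bits being $\sigma$, its shares are $F(\sigma)$. For uniform $\sigma$, let
$$a_i=\mathbb E[F_i(\sigma)],\qquad b_{ij}=\mathbb E[F_i(\sigma)\mid\sigma_j=1].$$
The profile is *admissible with precision $d$* if:

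- **(A1)** every $a_i$ is positive, and all $a_i$ and $b_{ij}$ are multiples of $2^{-d}$;
- **(A2)** for every $j$ there is an $i$ with $b_{ij}\ne a_i$;
- **(A3)** for every $j$ we have $\sum_{i:\,b_{ij}=0}a_i<1/4$.

Fix such a profile and set
$$N=md,\quad M=s(N+1),\quad \Delta=M+N,\quad G=\Delta+N+2,\quad L=(M+3)G.$$
For $t\in[M]$ let $L_t=L+tG$ and $\eta_t=2^{-L_t}$, and put $\Lambda=\sum_tL_t$. Let $j(t)\in[s]$ be congruent to $t$ modulo $s$, so each value of $j(t)$ occurs $N+1$ times.

**Definition 4 (Marked Vector).** Let $\omega_t(\sigma)=\prod_{t'\le t}(1-\eta_{t'}\sigma_{j(t')})$, with $\omega_0=1$. The *marked vector* $q(F)$ has the $m+M$ coordinates
$$q_i=\mathbb E[F_i(\sigma)\,\omega_M(\sigma)]\quad(i\in[m]),\qquad q_{m+t}=\mathbb E[\eta_t\,\sigma_{j(t)}\,\omega_{t-1}(\sigma)]\quad(t\in[M]).\tag{1}$$

The coordinates sum to $1$ by telescoping. Since $\sum_t\eta_t<2^{-L}$, every $\omega_t$ exceeds $1/2$. Therefore
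$$q_i>a_i/2\ge2^{-d-1},\qquad q_{m+t}>2^{-L_t-2}.\tag{2}$$

**Lemma 1.** *If a tight table has profile $F$, then a tight table with $\Lambda$ additional bits has shares $q(F)$.*

*Proof.* Put $M$ new rules at the top of the table, in increasing order of $t$. Rule $t$ has target $m+t$. It requires that $\sigma_{j(t)}=1$ and that a private block of $L_t$ new bits is all ones. Given $\sigma$, these rules match with probabilities $\eta_t\sigma_{j(t)}$, independently of each other and of the old bits. This gives (1). ∎

For the converse, let $T$ be **any** tight table with shares $q(F)$. We assume nothing about its width or the order of its rules. Call the rules of targets $1,\dots,m$ *short*. Call the rule of target $m+t$ *marker $t$*, and denote its pattern by $Z_t$. Let $V$ be the set of bits specified by short rules, and let $v_t$ be the number of bits of $V$ that $Z_t$ specifies.

We first show that the markers specify almost disjoint sets of bits.

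**Lemma 2.** *We have $|V|\le N$ and $\sum_tv_t\le M+N$. Moreover, for all $t\ne t'$,*
$$L_t+1-\Delta\le\mathrm{len}(Z_t)\le L_t+1,\qquad \mu(Z_t\cap Z_{t'})\le2^{\Delta-2L}.$$

*Proof.* By (F1) and (2), each short rule has length at most $d$, and $\mathrm{len}(Z_t)\le L_t+1$. In particular $|V|\le N$.

Let $\rho_j=\prod_{t:\,j(t)=j}(1-\eta_t)$. The total share of the short rules is
$$\sum_{i\le m}q_i=\mathbb E[\omega_M]=\prod_{j=1}^s\frac{1+\rho_j}{2}.$$
Both $\rho_j$ and $1+\rho_j$ are odd integers divided by $\prod_{t:\,j(t)=j}2^{L_t}$. So this total is an odd integer divided by $2^{\Lambda+s}$. By (F2), the rules of $T$ specify at least $\Lambda$ different bits.

Let $O_t$ be the set of bits outside $V$ that $Z_t$ specifies. We have shown that $|\bigcup_tO_t|\ge\Lambda-N$. Hence
$$\sum_tv_t=\sum_t\mathrm{len}(Z_t)-\sum_t|O_t|\le(\Lambda+M)-(\Lambda-N)=M+N.$$
Also, for every $J\subseteq[M]$,
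$$\Big|\bigcup_{t\in J}O_t\Big|\ge\Lambda-N-\sum_{t\notin J}(L_t+1)=\sum_{t\in J}(L_t+1)-\Delta.$$
Taking $J=\{t\}$ gives the lower bound on the length. Taking $J=\{t,t'\}$ shows that $Z_t\cap Z_{t'}$ is either empty or a subcube of length at least $2L-\Delta$. ∎

By Lemma 2 we can write $\mu(Z_t)=\kappa_t\eta_t/2$ for an integer $1\le\kappa_t\le2^\Delta$. Let $T^-$ be the list obtained from $T$ by deleting the markers, and let $C_i$ be the set of addresses that $T^-$ maps to $i$. Define
$$\gamma_{it}=\begin{cases}\kappa_t\,\mu(C_i\mid Z_t)&\text{if marker $t$ precedes the rule of $i$ in $T$,}\\0&\text{otherwise.}\end{cases}$$
Because the markers overlap so little, these numbers can be read from the digits of $q_i$.

**Lemma 3.** *The list $T^-$ matches every address. For all $i\in[m]$ and $t\in[M]$ we have $\mu(C_i)=a_i$ and $\gamma_{it}=b_{i,j(t)}$.*

*Proof.* The set of addresses missed by $T^-$ depends only on $V$. It is covered by the markers, so its measure is less than $2^{\Delta-L}<2^{-N}$. By (F2) it is empty.

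Fix $i$. Its cell in $T$ is $C_i$ minus the union of the markers that precede its rule. Inclusion–exclusion, truncated after the pairs, and Lemma 2 give
$$q_i=\mu(C_i)-\sum_t\gamma_{it}\frac{\eta_t}{2}+\theta,\qquad0\le\theta\le M^22^{\Delta-2L}.$$
Expanding the product $\omega_M$ in (1) in the same way gives
$$q_i=a_i-\sum_tb_{i,j(t)}\frac{\eta_t}{2}+\theta',\qquad0\le\theta'\le M^22^{-2L}.$$
Put $\delta_0=\mu(C_i)-a_i$ and $\zeta_0=1$. For $t\ge1$ put $\delta_t=b_{i,j(t)}-\gamma_{it}$ and $\zeta_t=\eta_t/2$. Subtracting the two equations yields
$$\Big|\sum_{t=0}^M\delta_t\zeta_t\Big|\le M^22^{\Delta-2L}.\tag{3}$$
Each $\delta_t$ has absolute value at most $2^\Delta$. It is a multiple of $2^{-N}$ by (A1) and (F2). Also, $\zeta_{t+1}\le2^{-G}\zeta_t$.

Suppose that some $\delta_t$ is nonzero, and take the first such $t$. Its term has absolute value at least $2^{-N}\zeta_t$. The later terms contribute at most $2^{\Delta+1-G}\zeta_t=2^{-N-1}\zeta_t$ in absolute value. Thus the left side of (3) is at least
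$$2^{-N-1}\zeta_M=2^{-N-2-L-MG}=2^{2G}\cdot2^{\Delta-2L}.$$
This contradicts (3), since $2^G>M$. ∎

**Theorem 3 (Forcing Literals).** *Let $F$ be admissible and let $T$ be a tight table with shares $q(F)$. Then $T^-$ is a tight table with shares $(a_i)$, and there are literals $\ell_1,\dots,\ell_s$ such that its cells satisfy*
$$\mu(C_i\mid\ell_j)=b_{ij}\qquad\text{for all }i\in[m],\ j\in[s].$$
*These literals can be found from $T$ in polynomial time.*

*Proof.* The first claim is part of Lemma 3. Consider a marker $t$ with $v_t\le1$, and let $j=j(t)$. Let $A$ be the union of the sets $C_i$ whose rules precede this marker. Each such $i$ has $b_{ij}=\gamma_{it}=0$, so $\mu(A)<1/4$ by (A3). The set $A$ depends only on $V$, and $Z_t$ fixes at most one bit of $V$. Hence $\mu(A\mid Z_t)<1/2$.

Summing $b_{ij}=\gamma_{it}$ over $i$ gives
$$1=\kappa_t\big(1-\mu(A\mid Z_t)\big).$$
Since $\kappa_t$ is a positive integer, it follows that $\kappa_t=1$ and $\mu(A\mid Z_t)=0$. Consequently
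$$\mu(C_i\mid Z_t)=b_{ij}\qquad\text{for every }i.\tag{4}$$
If $v_t=0$, the left side of (4) equals $a_i$ for every $i$, contradicting (A2).

Thus every marker has $v_t\ge1$. Since $\sum_tv_t\le M+N$, at most $N$ markers have $v_t\ge2$. So for each $j$, one of the $N+1$ markers with $j(t)=j$ has $v_t=1$. Let $\ell_j$ be its unique literal on a bit of $V$. Each $C_i$ depends only on $V$, so $\mu(C_i\mid\ell_j)=\mu(C_i\mid Z_t)$, and (4) completes the proof. ∎

## IV. Embedding a Table in a Partition

We would like to treat every bit of a complicated table as a control bit. However, evaluating (1) would then be a weighted counting problem for that table. We avoid this with a profile that is constant except at $s$ points.

**Definition 5 (Body and Moments).** A *body* is a tight table on bits $u_1,\dots,u_r$ whose $i$th rule has target $i$. Denote its patterns by $R_1,\dots,R_h$ and its cells by $B_1,\dots,B_h$. We require that $R_h$ matches everything, and call $U=B_h$ the *default cell*. The *moments* of the body are
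$$c_i=\mu(B_i),\qquad c_{ij}=\mu(B_i\cap\{u_j=1\}).$$
A body is *regular* if $r\ge4$ and:

- **(R1)** every cell is nonempty;
- **(R2)** every bit takes both values on $U$;
- **(R3)** for $j\ne j'$, the vector $(c_{ij})_i$ equals neither $(c_{ij'})_i$ nor $(c_i-c_{ij'})_i$.

We also view a body as a table on any larger set of bits. The next lemma adapts Chow's theorem [9], that a threshold function is determined by its moments of degree at most one, to the simpler setting of rule lists.

**Lemma 4.** *Let $B'_1,\dots,B'_h$ be disjoint sets of addresses with $\mu(B'_i)=c_i$ and $\mu(B'_i\cap\{u_j=1\})=c_{ij}$ for all $i\in[h]$ and $j\in[r]$. Then $B'_i=B_i$ for all $i$.*

*Proof.* If $R_i$ requires $u_j=1$ then $c_{ij}=c_i$, and if it requires $u_j=0$ then $c_{ij}=0$. Hence $B'_i\subseteq R_i$. By induction on $i$, we get $B'_i\subseteq R_i\setminus\bigcup_{i'<i}B_{i'}=B_i$. The two sets have the same measure, so they are equal. ∎

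Fix a regular body and a number $0<\beta\le c_h$ that is a multiple of $2^{-r}$. Let $s=r+1$. Extend the moments by setting $c_{hs}=\beta$ and $c_{is}=0$ for $i<h$. Put $\pi_j=\sum_ic_{ij}$, so that $\pi_j=1/2$ for $j\le r$ and $\pi_s=\beta$.

We define a profile $F$ with $m=h+s$ targets. The rules of targets $1,\dots,h$ are *body rules*, and the rule of target $h+j$ is *probe $j$*. Let $e_j\in\{0,1\}^s$ be the $j$th unit vector.

- If $\sigma$ is not a unit vector, then $F_i(\sigma)=c_i$ for $i\le h$, and all probes have share $0$.
- If $\sigma=e_j$, then $F_i(\sigma)=c_i-c_{ij}$ for $i\le h$. Probe $j$ has share $\pi_j$ and the other probes have share $0$.

For $i\le h$ and $j\ne j'$, this gives
$$a_i=c_i-2^{-s}\sum_{j=1}^sc_{ij},\qquad b_{ij}=c_i-2^{1-s}c_{ij},\tag{5}$$
$$a_{h+j}=2^{-s}\pi_j,\qquad b_{h+j,j}=2a_{h+j},\qquad b_{h+j,j'}=0.\tag{6}$$
Since $s\ge5$, we have $s2^{-s}<1/4$. Together with $0\le c_{ij}\le c_i$ and (R1), this implies
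$$0<b_{ij}\le c_i<2a_i\qquad(i\le h).\tag{7}$$

**Lemma 5.** *The profile $F$ is admissible with precision $d=r+s$. The coordinates of $q(F)$ are multiples of $2^{-W_0}$, where $W_0=r+s+\Lambda$. They can be computed from the moments and $\beta$ in time polynomial in $h$ and $r$.*

*Proof.* All $c_i$ and $c_{ij}$ are multiples of $2^{-r}$, so (5)–(7) give (A1). Probe $j$ witnesses (A2). By (7), only probes can have $b_{ij}=0$, and their total share is at most $s2^{-s}<1/4$. This gives (A3).

The claim about multiples follows from (1). The parameters $M$ and $\Lambda$ are polynomial in $h$ and $r$. The expectations $\mathbb E[\omega_t]$ and $\mathbb E[\sigma_j\omega_t]$ factor over the $s$ control bits, so they can be computed in polynomial time. This handles the coordinates $q_{m+t}$. For $i\le m$ we use
$$q_i=F_i(0)\,\mathbb E[\omega_M]+2^{-s}\sum_{j=1}^s\big(F_i(e_j)-F_i(0)\big)\,\omega_M(e_j).\qquad∎$$

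**Theorem 4 (Embedding).** *Let $q=q(F)$ be obtained as above from a regular body and $\beta$.*

1. *If a subcube $Q\subseteq\{0,1\}^r$ satisfies $\mu(Q\cap U)=\beta$, then a tight table of width $W_0$ has shares $q$.*
2. *Let $T$ be a tight table of any width with shares $q$. After a renaming of the bits, its body rules, taken alone, have the cells $B_1,\dots,B_h$. Moreover, from $T$ one can compute in polynomial time a subcube $Q$ with $\mu(Q\cap U)=\beta$. This subcube may also specify bits other than $u_1,\dots,u_r$.*

*Proof.* For part 1, add control bits $\sigma$ to the body. For each $j\le r$, put probe $j$ above all body rules, with pattern $\{\sigma=e_j,\ u_j=1\}$. Put probe $s$ just before $R_h$, with pattern $\{\sigma=e_s\}\cap Q$. This tight table has profile $F$, and Lemma 1 applies.

For part 2, Theorem 3 gives the table $T^-$, its cells $C_i$, and literals $\ell_1,\dots,\ell_s$. We proceed in four steps.

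*Step 1: The control bits.* By (6), the nonempty cell $C_{h+j}$ lies inside $\ell_j$ and is disjoint from $\ell_{j'}$ for every $j'\ne j$. Thus $\ell_j\ne\ell_{j'}$. These two literals are not complementary either, because the cell of a third probe avoids both. So the literals are on distinct bits, and we rename these bits so that $\ell_j=\{\sigma_j=1\}$.

Write an address as $(\sigma,z)$. The cell of probe $j$ now has the form $\{e_j\}\times H_j$. By (7), each $C_i$ with $i\le h$ meets both $\ell_j$ and its complement. Hence no body rule specifies a control bit.

*Step 2: The effect of a probe.* An address with $\sigma=0$ is in no probe's cell, so it matches a body rule. Thus the body rules alone match every $z$. Let $B'_i$ be the set of all $z$ whose first matching body rule has target $i$. Let $Q_j$ be the pattern of probe $j$ with its control bits erased. Among the probes, only probe $j$ receives addresses with $\sigma=e_j$. It therefore receives $(e_j,z)$ exactly when it matches this address and precedes the first matching body rule. In other words,
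$$H_j\cap B'_i=\begin{cases}Q_j\cap B'_i&\text{if probe $j$ precedes the rule of $i$,}\\ \emptyset&\text{otherwise.}\end{cases}\tag{8}$$

*Step 3: The moments.* Let $c'_i=\mu(B'_i)$ and $c'_{ij}=\mu(B'_i\cap H_j)$. The cell $C_i$ is $\{0,1\}^s\times B'_i$ with the cells of the probes removed. Hence (5) also holds with $c'$ in place of $c$. Subtracting the two versions of the second equation in (5) gives
$$c'_{ij}-c_{ij}=2^{s-1}(c'_i-c_i).$$
The first equation then gives $c'_i-c_i=\frac s2(c'_i-c_i)$. Since $s\ne2$, we conclude that $c'_i=c_i$ and $c'_{ij}=c_{ij}$ for all $i\le h$ and $j\le s$.

*Step 4: The bits of the body.* Let $j\le r$. We have $H_j\subseteq Q_j$ and $\mu(H_j)=\sum_ic_{ij}=1/2$, so $Q_j$ has length at most one. If its length were zero, (8) would give $c_{hj}\in\{0,c_h\}$, contradicting (R2). Hence $Q_j$ is a literal and $H_j=Q_j$.

By (R3) and Step 3, no two of $Q_1,\dots,Q_r$ are equal or complementary. Rename their bits so that $Q_j=\{u_j=1\}$. Lemma 4 now gives $B'_i=B_i$ for all $i$.

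Finally, $\mu(H_s\cap U)=c_{hs}=\beta>0$, so (8) implies $\mu(Q_s\cap U)=\beta$. The renaming and $Q_s$ are read directly from the patterns of $T$, and we output $Q=Q_s$. ∎

## V. Encoding a Counting Problem

We now construct a regular body whose moments are easy to compute, but for which the subcube $Q$ is hard to find. For a formula or circuit $\psi(w,x)$, let $\#\psi(w)$ be the number of assignments $x$ that satisfy it.

**Problem 2 (Exact Count).** Given a CNF formula $\psi(w,x)$ with at most three literals per clause and an integer $0\le K\le2^{|x|}$, decide whether some $w$ has $\#\psi(w)=K$. We call such a $w$ a *witness*.

The next lemma is standard (see Torán [10]). We derive it from E-MAJSAT, which asks whether a given formula $f(w,x)$ has some $w$ with $\#f(w)>2^{|x|-1}$. E-MAJSAT is $\mathrm{NP}^{\mathrm{PP}}$-complete under polynomial-time many-one reductions [11].

**Lemma 6.** *Problem 2 is $\mathrm{NP}^{\mathrm{PP}}$-hard. If a witness can be found in polynomial time whenever one exists, then $\mathrm P=\mathrm P^{\#\mathrm P}$.*

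*Proof.* Given $f(w,x)$, where we may assume $|x|\ge2$, define the circuit
$$g\big((w,v),(b,x)\big)=\big(b=0\wedge f(w,x)\big)\vee\big(b=1\wedge x<v\big),$$
in which $x$ and $v$ are compared as integers. Then $\#g(w,v)=\#f(w)+\min(v,2^{|x|})$. Take $K=2^{|x|}$.

If $v$ has $|x|-1$ bits, then a witness $(w,v)$ exists exactly when some $w$ has $\#f(w)>2^{|x|-1}$. If instead $w$ is empty and $v$ has $|x|+1$ bits, then a witness always exists, and any witness reveals the number of satisfying assignments of $f$.

In both cases, convert $g$ to CNF by Tseitin's transformation [12], adding the gate variables to the counted variables. Their values are determined by the inputs, so the counts are preserved. ∎

### A. From Formulas to Unions of Events

Fix an instance of Problem 2 with at least one clause. Number its clauses $|w|+1,\dots,I$. For $i\le|w|$ and $b\in\{0,1\}$, let $A_{i,b}$ be the condition $w_i\ne b$. For a clause $i$, let $A_{i,0}$ be the condition that this clause is false.

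Add a *tag* $t$ of $\tau=2I+3$ bits, read as an integer. For each pair $(i,b)$ above, define a *tagged event* on the inputs $X=(w,x,t)$:
$$E_{i,b}=\big(\{t=0\}\cap A_{i,b}\big)\ \cup\ \big\{(1+b)4^i\le t<(2+b)4^i\big\}.$$
The tag intervals are pairwise disjoint and lie in $[4,2^\tau)$. They play the role of the digits in the usual reduction to Subset Sum [13]. Every tagged event has measure strictly between $0$ and $1/2$. Set
$$\alpha=2^{-\tau}\Big(\sum_{i=1}^I4^i+1-K2^{-|w|-|x|}\Big),$$
and note that $0<\alpha<1/2$.

**Lemma 7.** *The union of a family $S$ of tagged events has measure $\alpha$ if and only if $S$ consists of all the clause events and the events $E_{i,w^*_i}$, $i\le|w|$, for some witness $w^*$.*

*Proof.* Let $n_i\in\{0,1,2\}$ be the number of events in $S$ with first index $i$. Let $\xi\in[0,1]$ be the measure of the union of the corresponding conditions $A_{i,b}$. The union of $S$ has measure $2^{-\tau}(\sum_in_i4^i+\xi)$. This equals $\alpha$ exactly when
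$$\sum_i(n_i-1)4^i=1-\xi-K2^{-|w|-|x|}.$$
The left side is a multiple of $4$ and the right side lies in $[-1,1]$, so equality means that both vanish. The left side vanishes exactly when every $n_i$ is $1$. In that case $S$ contains all the clause events and selects an assignment $w^*$, and $1-\xi=\#\psi(w^*)2^{-|w|-|x|}$. The right side then vanishes exactly when $\#\psi(w^*)=K$. ∎

### B. From Events to a Body

Let $X_1,\dots,X_\nu$ be the input bits. Form a list of events $E_1,\dots,E_\Gamma$ that starts with $E_a=E_{\nu+a}=\{X_a=1\}$ for $a\in[\nu]$ and continues with the tagged events. The first $2\nu$ events serve only to make the body regular.

Each event has a small decision tree. For $E_a$ and $E_{\nu+a}$, query $X_a$. For a tagged event, query the tag from its most significant bit until it is known to be zero, to lie in the event's interval, or to be neither. If it is zero, query the at most three bits on which $A_{i,b}$ depends. The interval is described by a single prefix, so there are $O(\tau)$ leaves. We regard each leaf as a nonempty subcube of inputs.

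The body has $r=\nu+\Gamma$ bits, namely $X$ and $y_1,\dots,y_\Gamma$. For $g=1,\dots,\Gamma$ in order, and for every leaf $Y$ of the tree of $E_g$, it has a rule $(g,Y)$ with pattern
$$\{X\in Y\}\cap\{y_g\text{ differs from the value of }\mathbf 1_{E_g}\text{ on }Y\}.$$
It ends with a match-all rule. As in Tseitin's encoding, the rules remove the addresses in which some $y_g$ has the wrong value. The default cell is therefore
$$U=\{(X,y):\ y_g=\mathbf 1_{E_g}(X)\text{ for all }g\}.$$
Let $\beta=2^{-\Gamma}(1-\alpha)$. This is a positive multiple of $2^{-r}$, and it is less than $\mu(U)=2^{-\Gamma}$.

**Lemma 8.** *This body is regular, and its moments can be computed in polynomial time.*

*Proof.* Leaves of the same tree are disjoint. So the cell of rule $(g,Y)$ is the part of its pattern in which $y_1,\dots,y_{g-1}$ are correct. Its measure is $2^{-g}\mu(Y)>0$, which gives (R1). On this cell:

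- $X$ is uniform on $Y$;
- $y_{g'}=\mathbf 1_{E_{g'}}(X)$ for $g'<g$;
- $y_g$ is constant, and each $y_{g'}$ with $g'>g$ is unbiased.

The only nontrivial means are thus the numbers $\mu(E_{g'}\mid Y)$. Each is computed by summing over the leaves of the tree of $E_{g'}$. On $U$, the input $X$ is uniform and $y_g$ has mean $\mu(E_g)\in(0,1)$. This gives the remaining moments, and also (R2).

Condition (R3) asks that any two bits have different means on some cell, and have means that do not sum to $1$ on some cell. A cell on which one bit is constant and the other is unbiased meets both requirements. There are three cases.

1. For $y_g$ and $y_{g'}$ with $g<g'$, use the cell of any rule $(g,Y)$.
2. For $X_a$ and a bit other than $y_a$, use the cell of $(a,\{X_a=1\})$. All bits except $X_a$ and $y_a$ are unbiased there, since each earlier $y_{a'}$ equals $X_{a'}$.
3. For $X_a$ and $y_a$, the means on the cell of $(a,\{X_a=1\})$ are $1$ and $0$. On the cell of $(\nu+a,\{X_a=1\})$ they are both $1$. ∎

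**Lemma 9.** *A subcube $Q$, possibly specifying additional bits, satisfies $\mu(Q\cap U)=\beta$ if and only if $Q=\bigcap_{E_g\in S}\{y_g=0\}$ for a family $S$ of tagged events whose union has measure $\alpha$.*

*Proof.* The condition says that $\mu(Q\mid U)=1-\alpha$, which exceeds $1/2$. It requires every literal of $Q$ to have conditional measure greater than $1/2$ on $U$. Literals on input bits, on additional bits, and on $y_1,\dots,y_{2\nu}$ have conditional measure $1/2$. For a tagged event $E_g$, the literal $y_g=1$ has conditional measure $\mu(E_g)<1/2$. So $Q$ must have the stated form for some family $S$ of tagged events. For such a subcube, $\mu(Q\mid U)=1-\mu(\bigcup S)$. ∎

### C. Completing the Reduction

**Corollary 5.** *From an instance of Problem 2 we can compute, in polynomial time, a polynomially bounded integer $W_0$ and a probability vector $q$ of positive multiples of $2^{-W_0}$, with the following properties.*

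1. *If a witness exists, then a tight table of width $W_0$ has shares $q$.*
2. *From any tight table with shares $q$, of any width, a witness can be computed in polynomial time.*

*Proof.* Build the body and $\beta$ as above, and compute $q$ by Lemmas 8 and 5. A witness gives a subcube $Q$ by Lemmas 7 and 9, and hence a table by part 1 of Theorem 4. Conversely, part 2 of Theorem 4 extracts a subcube from the table. By Lemmas 9 and 7, its literals identify a witness. ∎

*Proof of Theorem 1.* For hardness, let $P=2^{W_0}q$ with $q$ as in Corollary 5, and let $n=k$ be its number of parts. All parts are positive, so a realization with at most $k$ rules is tight. Such a realization exists exactly when there is a witness.

For membership, note that every partition has a realization with at most $k(W+1)$ rules. Indeed, split each part into distinct powers of two, and allocate all these blocks as disjoint prefixes in non-increasing order of size. We may therefore guess a list of at most $\min(n,k(W+1))$ rules. For each target, one #P query counts the addresses mapped to it. We accept if these counts equal $P$. ∎

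If Problem 1 belonged to some level of the polynomial hierarchy, then by Theorem 1 and Toda's theorem the hierarchy would collapse to that level.

## VI. Hardness of Approximate Splitting

Corollary 5 applies to tables of every width. We can therefore amplify the error by widening the addresses, provided that a table with $k$ rules cannot come arbitrarily close to $q$.

**Lemma 10.** *Let $q$ be a probability vector whose $k$ coordinates are positive multiples of $2^{-W_0}$. Suppose that a table of any width, with at most $k$ rules, has shares $q'$ with $q'_i-q_i\le2^{-k(W_0+2)}$ for all $i$. Then the table is tight and $q'=q$.*

*Proof.* Both vectors sum to $1$, so
$$|q'_i-q_i|\le k2^{-k(W_0+2)}<2^{-k(W_0+1)}.\tag{9}$$
In particular $q'_i>2^{-W_0-1}$ for all $i$. Every target thus has a rule, and the table is tight. By (F1) each rule has length at most $W_0$. By (F2) each $q'_i$ is a multiple of $2^{-kW_0}$. The same holds for $q_i$, so (9) forces equality. ∎

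*Proof of Theorem 2.* Take $q$ and $W_0$ from Corollary 5, and let $k$ be the number of coordinates of $q$. Set
$$W=\big(k(W_0+2)\big)^{\lceil1/\varepsilon\rceil},\qquad P=2^Wq.$$
This instance has polynomial size. If a witness exists, then $k$ rules realize $P$, since we can pad the table of Corollary 5 with wildcards.

Conversely, consider an $\varepsilon$-accurate table with at most $k$ rules and with shares $q'$. For each of the five distances, accuracy implies
$$q'_i-q_i\le2^{-W^\varepsilon}\le2^{-k(W_0+2)}\qquad\text{for all }i,$$
where the relative cases use $q_i\le1$. By Lemma 10 the table is tight and has shares $q$. Corollary 5 then extracts a witness from it in polynomial time. The two parts of the theorem follow from the two statements of Lemma 6. ∎

Since the optimal error in part 2 is zero, no multiplicative approximation of the optimal error is achievable in polynomial time within the rule budget, unless $\mathrm P=\mathrm P^{\#\mathrm P}$.

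**Remark 6.** For $L_\infty$, the term $W^\varepsilon$ in part 2 cannot be replaced by a constant $c$. That is, for each fixed positive integer $c\le W$, error $2^{W-c}$ is achievable in polynomial time whenever $k$ rules realize $P$.

If $k\ge2^c$, round the shares up or down to multiples of $2^{-c}$, preserving their sum, and use the $2^c$ prefixes of length $c$. If $k<2^c$, consider an exact table that ends with a match-all rule, and delete its rules of length greater than $2c$. This remaps less than a $2^{-c}$ fraction of the addresses. The remaining table specifies at most $2c\,2^c$ bits. Up to renaming there are only constantly many such tables, and we can try them all.

## VII. Related Work

**Prefix Rules:** Splitting with disjoint prefixes was proposed in [1]. Overlapping prefixes were used in [2], the case of two targets was solved in [3], and optimality for any number of targets was established in [4]. The approximation problem that we study is the one of [5], [6] with the prefix restriction removed. The hardness observation in [5] concerns a different setting, in which the addresses carry arbitrary weights. In our instances all addresses have equal weight.

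**General Rules:** The closest work is [7]. It poses the problem, gives partitions on which general rules beat prefix rules, and bounds the size of a general table from below using the signed binary digits of the parts. Chandran, Gajjala and Meel [14] bound the number of terms in a DNF formula with a prescribed number of solutions. Their lower bound inspects the binary digits of an inclusion–exclusion expansion, a viewpoint that Lemma 3 shares. These works prove size bounds and do not establish computational hardness.

**Prescribed Functions:** When the target of every address is prescribed, a smallest prefix table can be found in polynomial time [15], and the problem for general rules is NP-hard [16]. The related problem of minimizing a DNF formula is $\Sigma_2^p$-complete [17]. Deciding whether a given general table has an equivalent table with at most $n$ rules lies in $\Sigma_2^p$: guess the new table and compare the two on all addresses. By Theorem 1, prescribing only the *number* of addresses per target gives a strictly harder problem, unless the polynomial hierarchy collapses.

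## VIII. Conclusions and Future Work

Allowing wildcards in arbitrary positions turns optimal traffic splitting from a polynomial-time problem into an $\mathrm{NP}^{\mathrm{PP}}$-complete one. With one rule per target, even approximating the optimal error is intractable for each of the five distances considered. The reason is that the sizes of the parts can determine the cells of an entire table.

Our proof uses the tight budget in (F1), and it uses wide addresses to separate the digits of the markers. This leaves two questions open. Can a polynomial-time algorithm match the error of the best $n$ general rules while using $O(n)$ rules? And is Problem 1 NP-hard when $W=O(\lg k)$? In that range all addresses can be enumerated, so the problem lies in NP.
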